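\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Uc}{\mathbb{U}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Second order systems with state-dependent operators]{Approximate controllability of second order impulsive functional evolution equations with state-dependent operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

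\begin{document}

\begin{abstract}
Arora, Singh, Mohan and Dabas studied the approximate controllability of non-autonomous second order equations with a bounded nonlinearity, non-instantaneous impulses and nonlocal conditions. We extend their theorem to equations whose operator depends on the state. In an arbitrary Banach space, for a compact family of operators with collectively compact sine families, we show that linear controllability has to be checked only on the last impulse-free interval, and only for the limit operators obtained along motions that the control can create and remove. Here the remaining nonlinearity and the impulses are bounded, and the impulses and nonlocal terms obey compactness and growth conditions. We then treat Kirchhoff operators in Hilbert spaces, with compact resolvent and a stiffness that increases to infinity. If the control can sustain one fixed shape and the nonlocal and impulsive data have compact range, then an eigenvector condition gives approximate controllability of position and velocity in arbitrarily short time. In particular, the Kirchhoff equation on a smooth bounded domain is globally approximately controllable from every open set in every time. In dimension at most three, it may contain a delayed local $C^1$ nonlinearity of any growth that vanishes at zero.
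\end{abstract}
\maketitle

\section{Introduction}

A control system is approximately controllable if the states it can reach at a given time form a dense set. For equations in infinite dimensions, the usual strategy is to verify this property for a linear equation and then transfer it to a nonlinear one. Transfer theorems based on compactness go back to Seidman \cite{Se} and Naito and Seidman \cite{NS}. Mahmudov \cite{Ma} formulated the linear hypothesis through a resolvent of the controllability operator, and much of the later work follows him.

Such theorems have been adapted to models with delay, with nonlocal initial conditions in the sense of \cite{BL}, and with the non-instantaneous impulses of \cite{HO}. Second order systems are treated in \cite{MVM} in Hilbert spaces and in \cite{SAMD} in reflexive spaces. The recent paper \cite{JAM} covers first order nonlocal inclusions in spaces with uniformly convex dual. In these works the operator that generates the dynamics does not depend on the state.

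The closest result to ours is \cite[Theorem 3.3]{ASMD}. It concerns $x''=A(t)x+Bu+f(t,x_t)$ in a separable reflexive space, with a compact sine family, bounded $f$ and bounded impulses, and it steers the position $x(T)$. Two of its hypotheses need comment. Its smallness condition contains a parameter $\lambda$ that is sent to zero in the proof, and this forces the nonlocal terms to vanish. Also, its linear hypothesis is stated on $[0,T]$ but is needed on the last impulse-free interval (Remark \ref{r:compare}).

We allow the operator to depend on the state, and study
\begin{equation}\label{sys}
\left\{\begin{aligned}
x''(t)&=A(t,x_t)x(t)+Bu(t)+f(t,x_t), && t\in(s_i,t_{i+1}],\ 0\le i\le N,\\
x(t)&=\rho_i(t,x(t_i)),\quad x'(t)=\rho_i'(t,x(t_i)), && t\in(t_i,s_i],\ 1\le i\le N,\\
x(t)&=\phi(t), && t\in[-q,0),\\
x(0)&=\phi(0)+g(x),\quad x'(0)=\eta+h(x),
\end{aligned}\right.
\end{equation}
where
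\begin{itemize}
\item $\X$ and $\Uc$ are real Banach spaces, $B\in\mathcal L(\Uc;\X)$, $J=[0,T]$ and $u\in L^2(J;\Uc)$;
\item $0=s_0<t_1\le s_1<\dots<t_N\le s_N<t_{N+1}=T$;
\item the intervals $[s_i,t_{i+1}]$ are called \emph{legs}, their union is $J_1$, and $I=(s_N,T]$;
\item $x_t(s)=x(t+s)$ for $-q\le s\le0$, and the history $\phi$ is piecewise continuous;
\item $\rho_i'=\partial_t\rho_i$ (if $t_i=s_i$, then $\rho_i$ and $\rho_i'$ are two given maps).
\end{itemize}
We prove two theorems.

Theorem \ref{t:banach} holds in any Banach space, for operators that range over a compact family (Assumption \ref{asH}). It keeps the compactness of the sine operators and the boundedness of $f$ and of the impulses. It contains the theorem of \cite{ASMD}, read on the last leg, and it admits nonzero nonlocal terms. The linear hypothesis is imposed only on the limit operators reached along motions that the control can create and remove. Unbounded nonlinear terms can be placed in $A(t,x_t)x$; see Example \ref{e:wave}.

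Theorem \ref{t:kirchhoff} treats the noncompact family $A(t,x_t)=-m(t,\|x(t)\|^2)\A$ in a Hilbert space, where $m$ increases to infinity. It requires a compact resolvent, one shape that the control can sustain, and nonlocal and impulsive data with compact range (Assumption \ref{asK}). In return:
\begin{itemize}
\item the linear hypothesis becomes a condition on eigenvectors, and the legs may be arbitrarily short;
\item position and velocity are both steered, in the energy norm;
\item a local part of $f$ may have arbitrary growth.
\end{itemize}
It applies to the Kirchhoff equation controlled from any open set (Example \ref{e:kirchhoff}).

Freezing the coefficients and applying a fixed point theorem is a classical method; see \cite{FPZ} and \cite[Chapter 7]{LY}. The case of Theorem \ref{t:banach} in which all frozen systems are controllable combines that method with the compactness argument of \cite{Se,NS}. For Kirchhoff's equation, freezing meets the obstacle that a merely continuous propagation speed gives no energy estimate \cite{CDS}; see \cite{AP} for the local Cauchy theory. Local exact controllability of the related Berger plate is proved in \cite{CT}. We know of no earlier global controllability result for Kirchhoff's equation with a localized control.

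We use part of the control to hold a large deformation, which prescribes the stiffness. Passing through large states is in the spirit of Coron's return method \cite{Co}. Coefficients serve directly as controls in \cite{Kh,Po,BPP}, whereas our control is only additive. Lemma \ref{l:adiabatic} is a form of the classical adiabatic invariance of the action.

Section \ref{s:pre} contains the definitions and assumptions. Section \ref{s:main} treats the linear problems and then proves the two theorems. Section \ref{s:app} gives the applications.

\section{Preliminaries}\label{s:pre}

Let $\PC$ be the Banach space, under the supremum norm, of functions $x:J\to\X$ that are continuous except at the points $t_i,s_i$ ($1\le i\le N$), where they are left continuous and have right limits. On a leg, $x(s_i)$ means the right limit. We extend $x$ by $\phi$ to $[-q,0)$ and put
\[
\|x\|_0=\sup_{[0,t_1]}\|x(t)\|,\qquad \|x\|_1=\sup_{(t_1,T]}\|x(t)\|,\qquad \ff(x)(t)=f(t,x_t).
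\]
A map is \emph{compact} if it is continuous and sends bounded sets to relatively compact sets.

\subsection{Evolution operators}
Let $\Theta$ be a compact metric space that indexes linear operators $A_\theta(t)$. The dependence on the state is described by a continuous map $\vartheta:\PC\to\Theta$ such that $A(t,x_t)=A_{\vartheta(x)}(t)$. As in \cite{He,ASMD}, the solution of $y''=A_\theta(t)y$ with data $(v_0,v_1)$ at time $s$ is written $\Cs_\theta(t,s)v_0+\Sn_\theta(t,s)v_1$.

We assume that $\Cs_\theta(t,t)$ is the identity, that $\Sn_\theta(t,t)=0$, and that $\Cs_\theta(t,s)v$ and $\Sn_\theta(t,s)v$ are continuous in $(\theta,t,s)$, $0\le s\le t\le T$, for each $v\in\X$. We also assume the uniform bounds
\begin{equation}\label{bounds}
\|\Cs_\theta(t,s)\|\le M,\qquad \|\Sn_\theta(t,s)\|\le\tilde M,\qquad \|\Sn_\theta(t,s)-\Sn_\theta(t',s)\|\le\ell|t-t'|.
\end{equation}

\subsection{Controllability operator and assumptions}
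Define
\[
L_\theta u=\int_{s_N}^T\Sn_\theta(T,s)Bu(s)\,ds,\qquad u\in L^2(I;\Uc).
\]

\begin{Def}
A \emph{null motion} is a function $n\in C(J;\X)$ that vanishes on $[0,s_N]$ and at $T$, and such that for each $\theta\in\Theta$ some $v\in L^2(I;\Uc)$ satisfies
\[
n(t)=\int_{s_N}^t\Sn_\theta(t,s)Bv(s)\,ds,\qquad t\in I.
\]
\end{Def}

\begin{Ass}\label{asH} Let $N\ge1$.
\begin{itemize}
\item[(H0)] There is a nonempty closed set $\Theta_0\subset\Theta$ such that
\begin{itemize}
\item[(i)] $L_\theta$ has dense range for every $\theta\in\Theta_0$;
\item[(ii)] for each neighbourhood $\mathcal O$ of $\Theta_0$ and each $r>0$, some null motion $n$ satisfies $\vartheta(y+n)\in\mathcal O$ for all $y\in\PC$ with $\sup_I\|y(t)\|\le r$.
\end{itemize}
\item[(H1)] The set $\{\Sn_\theta(t,s)v:\theta\in\Theta,\ s\le t,\ \|v\|\le1\}$ is relatively compact.
\item[(H2)] The map $\ff:\PC\to L^1(J_1;\X)$ is continuous, and $\|\ff(x)\|_{L^1}\le M_f$ for all $x$.
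\item[(H3)] Each $\rho_i(\cdot,v)$ is $C^1$, each $\rho_i(t,\cdot)$ is compact, and each $\rho_i'(t,\cdot)$ is continuous. Moreover $\|\rho_i\|\le d_i$ and $\|\rho_i'\|\le e_i$.
\item[(H4)] The map $g:\PC\to\X$ is compact and $h:\PC\to\X$ is continuous. For some nondecreasing function $\Psi$,
\[
\|g(x)\|\le M_g\|x\|_0+\Psi(\|x\|_1),\qquad \|h(x)\|\le M_h\|x\|_0+\Psi(\|x\|_1),
\]
and $K:=MM_g+\tilde MM_h<1$.
\item[(H5)] Either $N\ge2$, or $\Psi$ is bounded, or $\rho_N(s_N,\X)$ is relatively compact.
\end{itemize}
\end{Ass}

If every $L_\theta$ has dense range, then (H0) holds with $\Theta_0=\Theta$ and $n=0$.

\begin{Def}
A function $x\in\PC$ is a \emph{mild solution} of \eqref{sys} if $x(t)=\rho_i(t,x(t_i))$ on each $(t_i,s_i]$ and, on each leg,
\begin{equation}\label{mild}
x(t)=\Cs_\theta(t,s_i)\zeta_i^0(x)+\Sn_\theta(t,s_i)\zeta_i^1(x)+\int_{s_i}^t\Sn_\theta(t,s)[Bu(s)+\ff(x)(s)]\,ds.
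\end{equation}
Here $\theta=\vartheta(x)$, and the data $\zeta_i=(\zeta_i^0,\zeta_i^1)$ are
\[
\zeta_0(x)=(\phi(0)+g(x),\eta+h(x)),\qquad \zeta_i(x)=(\rho_i(s_i,x(t_i)),\rho_i'(s_i,x(t_i))),\quad i\ge1.
\]
The system is \emph{approximately controllable} if the values $x(T)$, over all controls and all corresponding mild solutions, are dense in $\X$.
\end{Def}

\begin{lem}\label{l:compact}
Assume \textup{(H1)} and fix $s\in J$. The map
\[
(\theta,v,\psi)\mapsto\Sn_\theta(\cdot,s)v+\int_s^{\cdot}\Sn_\theta(\cdot,\tau)\psi(\tau)\,d\tau
\]
from $\Theta\times\X\times L^1(s,T;\X)$ to $C([s,T];\X)$ is compact.
\end{lem}

\begin{proof}
Let $\Sigma$ be the closed convex hull of the set in (H1). It is compact and contains $0$. If $\|v\|+\|\psi\|_{L^1}\le c$, then the image function has values in $c\Sigma$. It is $c\ell$-Lipschitz by \eqref{bounds} and $\Sn_\theta(\tau,\tau)=0$. The Arzel\`a--Ascoli theorem gives relative compactness. Continuity at each fixed time follows from dominated convergence, and the common Lipschitz bound makes it uniform in time.
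\end{proof}

\subsection{Kirchhoff operators}\label{ss:K}
For the second theorem, $\X$ is a Hilbert space and $\A\ge1$ is self-adjoint with compact resolvent. Put
\[
\Omega=\A^{1/2},\qquad E=D(\Omega),\qquad \|v\|_E=\|\Omega v\|,
\]
and let $\Hs$ be the Hilbert space $E\times\X$. We write $\Pi_j$ for the projection onto the first $j$ vectors of an orthonormal eigenbasis. Let $\PC_E$ be the set of $x\in\PC$ with $\sup_J\|x(t)\|_E<\infty$. A subset of $\PC_E$ is \emph{$E$-bounded} if this supremum is bounded on it. The operator in \eqref{sys} is now
\begin{equation}\label{kop}
A(t,x_t)=-m(t,\|x(t)\|^2)\A.
\end{equation}

Let $\alpha$ be positive and Lipschitz on $[a,b]$, and let $\psi\in L^1(a,b;\X)$. For data in $\Hs$, the equation $y''+\alpha\A y=\psi$ has a unique solution in $C([a,b];E)\cap C^1([a,b];\X)$. The quantity $\mathcal E=(\alpha\|y\|_E^2+\|y'\|^2)^{1/2}$ satisfies
\begin{equation}\label{energy}
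\mathcal E(t)\le\exp\Big(\frac12\int_s^t(\alpha'/\alpha)^+\Big)\Big(\mathcal E(s)+\int_s^t\|\psi\|\Big),\qquad s\le t.
\end{equation}
Indeed, for finitely many modes this follows from $(\mathcal E^2)'=\alpha'\|y\|_E^2+2\langle\psi,y'\rangle$, and the general case follows by passing to the limit.

A \emph{finite energy solution} of \eqref{sys}, \eqref{kop} is a function $x\in\PC_E$ that satisfies the impulse conditions and solves the equation in this class on each leg, with data $\zeta_i(x)$.

\begin{Ass}\label{asK} Let $N\ge0$.
\begin{itemize}
\item[(K0)] $B^*v\ne0$ for every eigenvector $v$ of $\A$.
\item[(K1)] There is $w\in D(\A)$ with $\|w\|=1$ such that $w$ and $\A w$ lie in the range of $B$.
\item[(K2)] $m\in C^2(J\times[0,\infty))$, $m>0$, $\partial_rm>0$, and $m(t,r)\to\infty$ as $r\to\infty$ for each $t$.
\item[(K3)] $\ff=\ff_1+\ff_2$, where $\ff_1,\ff_2:\PC_E\to L^2(J_1;\X)$ satisfy:
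\begin{itemize}
\item[(i)] if $(x_j)$ is $E$-bounded and $x_j\to x$ in $\PC$, then $\ff_1(x_j)\rightharpoonup\ff_1(x)$ and $\ff_2(x_j)\rightharpoonup\ff_2(x)$;
\item[(ii)] $\ff_1$ has bounded range, and $\ff_2$ is bounded on $E$-bounded sets;
\item[(iii)] $\ff_2(x+\beta w)-\ff_2(x)\in BL^2(J_1;\Uc)$ for all $x\in\PC_E$ and $\beta\in C(J)$.
\end{itemize}
\item[(K4)] The impulses satisfy (H3) and have bounded range in $E$. The maps $\zeta_0,\dots,\zeta_N$ are continuous from $\PC$ into a compact set $\mathcal D\subset\Hs$.
\end{itemize}
\end{Ass}

For differential operators, one takes $w$ supported in the control region. Then (K3)(iii) expresses that $\ff_2$ is local in space.

\section{Approximate Controllability of the Quasilinear Non-Autonomous System}\label{s:main}

\subsection{Linear control problem}
The first lemma takes the place of the resolvent operator and the duality mapping.

\begin{lem}\label{l:select}
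Let $\mathcal V$ and $\mathcal Z$ be normed spaces. Let $L_\theta:\mathcal V\to\mathcal Z$, $\theta\in\Theta$, be linear maps such that $\theta\mapsto L_\theta v$ is continuous for each $v$. Suppose that $L_\theta$ has dense range for all $\theta$ in a closed set $\Theta_0$. Let $\mathcal K\subset\mathcal Z$ be compact and $\eps>0$.

Then there are a neighbourhood $\mathcal O$ of $\Theta_0$ and a continuous map $\sigma$ from $\Theta\times\mathcal Z$ into the convex hull of a finite subset of $\mathcal V$ such that
\[
\|L_\theta\sigma(\theta,e)-e\|<\eps\qquad\text{for }(\theta,e)\in\mathcal O\times\mathcal K.
\]
\end{lem}

\begin{proof}
The open sets $\{(\theta,e):\|L_\theta v-e\|<\eps\}$, $v\in\mathcal V$, cover $\Theta_0\times\mathcal K$. Take a finite subcover, given by $v_1,\dots,v_k$, and put $\lambda_j(\theta,e)=(\eps-\|L_\theta v_j-e\|)^+$. By compactness there are $c>0$ and a neighbourhood $\mathcal O$ of $\Theta_0$ with $\sum_j\lambda_j>c$ on $\mathcal O\times\mathcal K$. Set
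\[
\sigma=\frac{\sum_j\lambda_jv_j}{\max\{c,\sum_j\lambda_j\}}.
\]
Its values lie in the convex hull of $\{0,v_1,\dots,v_k\}$. On $\mathcal O\times\mathcal K$ it is a convex combination of vectors $v_j$ with $\|L_\theta v_j-e\|<\eps$.
\end{proof}

The next two lemmas are in the setting of Subsection \ref{ss:K}. They concern
\begin{equation}\label{slow}
y''+\gamma(t)^{-2}\A y=\psi\quad\text{on }[a,b],\qquad V=(P,Q):=(\gamma^{-1/2}\Omega y,\ \gamma^{1/2}y')\in\X\times\X.
\end{equation}
The point of the first is that its constant does not depend on $\max\gamma/\min\gamma$.

\begin{lem}\label{l:adiabatic}
Let $\gamma\in C^2([a,b])$ be positive and convex, with $|\gamma'|\le1$. Then every solution of \eqref{slow} satisfies
\[
\|V(t)\|\le5\Big(\|V(s)\|+\Big|\int_s^t\gamma^{1/2}\|\psi\|\Big|\Big),\qquad s,t\in[a,b].
\]
\end{lem}

\begin{proof}
We have
\[
P'=-\frac{\gamma'}{2\gamma}P+\frac1\gamma\Omega Q,\qquad Q'=\frac{\gamma'}{2\gamma}Q-\frac1\gamma\Omega P+\gamma^{1/2}\psi.
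\]
By Duhamel's formula and density, it suffices to consider $\psi=0$ and finitely many modes. Then
\[
(\|V\|^2)'=\frac{\gamma'}{\gamma}(\|Q\|^2-\|P\|^2),\qquad \langle\Omega^{-1}P,Q\rangle'=\frac1\gamma(\|Q\|^2-\|P\|^2).
\]
Hence $W=\|V\|^2-\gamma'\langle\Omega^{-1}P,Q\rangle$ satisfies $W'=-\gamma''\langle\Omega^{-1}P,Q\rangle$. Since $|\langle\Omega^{-1}P,Q\rangle|\le\frac12\|V\|^2$, we get
\[
\tfrac12\|V\|^2\le W\le\tfrac32\|V\|^2,\qquad |W'|\le\gamma''W.
\]
As $\int_a^b\gamma''\le2$, it follows that $\|V(t)\|^2\le3\exp(2)\|V(s)\|^2\le25\|V(s)\|^2$.
\end{proof}

Let $0<\delta_0<\delta\le1$ with $6\delta<b-a$. Put $a'=a+3\delta$, $b'=b-3\delta$ and
\begin{equation}\label{profile}
\gamma(t)=\delta_0+(\delta-\delta_0)\Big(\frac{\dist(t,[a',b'])}{3\delta}\Big)^3.
\end{equation}
This function satisfies the hypotheses of Lemma \ref{l:adiabatic}. Moreover $\delta_0\le\gamma\le\delta$ and $\gamma(a)=\gamma(b)=\delta$. We now steer \eqref{slow} along trajectories whose size does not depend on the required precision.

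\begin{lem}\label{l:steer}
Assume \textup{(K0)}. Let $\mathcal D\subset\Hs$ be compact, let $z\in\Hs$, and let $R_0$ bound the norm on $\mathcal D\cup\{z\}$. Fix $\delta$ as above and $\eps\in(0,1)$. For every sufficiently small $\delta_0$ there is a continuous map $\zeta\mapsto u_\zeta$ from $\mathcal D$ to $L^2(a,b;\Uc)$ with the following property. The solution $Y_\zeta$ of \eqref{slow}, \eqref{profile} with $\psi=Bu_\zeta$ and data $\zeta$ at time $a$ satisfies
\[
\|(Y_\zeta(b),Y_\zeta'(b))-z\|_{\Hs}<\eps,\qquad \sup_{[a,b]}\|Y_\zeta(t)\|_E\le5R_0+5.
\]
\end{lem}

\begin{proof}
Consider the unitary group
\[
\mathcal G(\tau)(P,Q)=\big(\cos(\tau\Omega)P+\sin(\tau\Omega)Q,\ \cos(\tau\Omega)Q-\sin(\tau\Omega)P\big)
\]
and the operator
\[
\mathcal Lv=\int_0^\infty\mathcal G(-\tau)(0,Bv(\tau))\,d\tau,\qquad v\in C_c((0,\infty);\Uc),
\]
where the domain carries the $L^2$ norm. We claim that $\mathcal L$ has dense range. If $(P,Q)$ is orthogonal to the range, then
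\[
B^*[\cos(\tau\Omega)Q-\sin(\tau\Omega)P]=0\qquad\text{for all }\tau>0.
\]
Let $\nu$ be an eigenvalue of $\Omega$. Multiply by $\cos\nu\tau$ or $\sin\nu\tau$, average over $(0,j)$, and let $j\to\infty$. This shows that $B^*$ annihilates the projections of $Q$ and $P$ onto the eigenspace of $\nu$. By (K0) these projections vanish, which proves the claim.

Let $\mathcal U(t,s)$ be the propagator of $V$. It commutes with each $\Pi_j$ and has norm at most $5$. For $s,t\in[a',b']$ it equals $\mathcal G((t-s)/\delta_0)$. At both endpoints we have $V=\Lambda(y,y')$, where
\[
\Lambda(v_0,v_1)=(\delta^{-1/2}\Omega v_0,\delta^{1/2}v_1),\qquad \|\Lambda\|,\ \|\Lambda^{-1}\|\le\delta^{-1/2}.
\]
If the control $u(t)=\delta_0^{-3/2}v((t-a')/\delta_0)$ is supported in $[a',b']$, Duhamel's formula gives
\begin{equation}\label{miss}
V(b)-\Lambda z=\mathcal U(b,a')(\mathcal Lv-e_\zeta),\qquad e_\zeta=\mathcal U(a',b)\Lambda z-\mathcal U(a',a)\Lambda\zeta.
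\end{equation}
The vectors $e_\zeta$ are bounded, and
\[
\|(1-\Pi_j)e_\zeta\|\le5\|(1-\Pi_j)\Lambda z\|+5\|(1-\Pi_j)\Lambda\zeta\|\to0\qquad(j\to\infty)
\]
uniformly in $\zeta\in\mathcal D$ and $\delta_0$. So they lie in a compact set $\mathcal K$ that does not depend on $\delta_0$.

Apply Lemma \ref{l:select} to the single operator $\mathcal L$, with precision $\eps\delta^{1/2}/5$. The resulting map $\sigma$ does not depend on $\delta_0$. Its values are supported in a fixed bounded interval and are bounded in $L^1$. Let $u_\zeta$ correspond to $v=\sigma(e_\zeta)$. For small $\delta_0$ it is supported in $[a',b']$, and \eqref{miss} gives the first estimate.

For the second, note that $\|Y_\zeta\|_E\le\gamma^{1/2}\|V\|$. On $[a,a']$ this is at most $5\delta^{1/2}\|\Lambda\zeta\|\le5R_0$. On $[b',b]$, estimating backwards from $b$, it is at most $5(R_0+1)$. On $[a',b']$ it is at most
\[
\delta_0^{1/2}\big(5\|\Lambda\zeta\|+\|B\|\,\|\sigma(e_\zeta)\|_{L^1}\big),
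\]
which tends to zero with $\delta_0$, uniformly in $\zeta$.
\end{proof}

\subsection{Approximate controllability of the quasilinear system}
We first solve the system under a bounded feedback.

\begin{thm}\label{t:exist}
Assume \textup{(H1)--(H4)}, and let $\mathfrak u:\PC\to L^2(J;\Uc)$ be continuous with bounded range. Then some $x\in\PC$ is a mild solution of \eqref{sys} with control $u=\mathfrak u(x)$.
\end{thm}

\begin{proof}
Define $\Phi x$ on the legs by the right side of \eqref{mild} with $u=\mathfrak u(x)$, and on $(t_i,s_i]$ by $\rho_i(t,x(t_i))$. Let $c$ bound $\|B\mathfrak u(x)+\ff(x)\|_{L^1(J_1;\X)}$.

\smallskip\noindent\textbf{Step (1):} \emph{An invariant set.}
For every $x$,
\[
\|\Phi x\|_1\le r_1:=\max_i\{Md_i+\tilde M(e_i+c)\}.
\]
If $\|x\|_1\le r_1$, then $\|\Phi x\|_0\le K\|x\|_0+c_0$, where
\[
c_0=M\|\phi(0)\|+\tilde M(\|\eta\|+c)+(M+\tilde M)\Psi(r_1).
\]
Thus $\Phi$ maps the closed bounded convex set $\{x:\|x\|_0\le c_0/(1-K),\ \|x\|_1\le r_1\}$ into itself.

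\smallskip\noindent\textbf{Step (2):} \emph{$\Phi$ is compact.}
The terms that contain $\Sn_\theta$ are covered by Lemma \ref{l:compact}. The map $(\theta,v)\mapsto\Cs_\theta(\cdot,s_i)v$ is continuous into $C([s_i,t_{i+1}];\X)$. Since $\Theta$ and the maps $\zeta_i^0$ are compact, the first term of \eqref{mild} is compact as well. Finally, the functions $\rho_i(\cdot,v)$ are $e_i$-Lipschitz and each $\rho_i(t,\cdot)$ is compact. So $v\mapsto\rho_i(\cdot,v)$ is compact into $C([t_i,s_i];\X)$, by the Arzel\`a--Ascoli theorem.

Schauder's theorem now gives a fixed point of $\Phi$.
\end{proof}

\begin{thm}\label{t:banach}
Under \textup{(H0)--(H5)}, the system \eqref{sys} is approximately controllable. If $\Theta$ is a single point and \textup{(H1)--(H5)} hold, then \textup{(H0)} is also necessary.
\end{thm}

\begin{proof}
For $x\in\PC$, let $D(x)$ be the right side of \eqref{mild} with $i=N$, $t=T$ and $u=0$. The map $D$ is continuous with bounded range, and every mild solution satisfies
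\begin{equation}\label{terminal}
x(T)=D(x)+L_{\vartheta(x)}u.
\end{equation}
Fix $x_T\in\X$ and $\eps>0$.

\smallskip\noindent\textbf{Step (1):} \emph{The required corrections lie in a compact set.}
Consider all mild solutions whose control vanishes on $[0,s_N]$. If $N\ge2$, then
\[
\|x(t_N)\|\le Md_{N-1}+\tilde M(e_{N-1}+M_f).
\]
If $N=1$ and $\Psi$ is bounded, then $\|x\|_0\le K\|x\|_0+\mathrm{const}$, so $x(t_N)$ is again bounded. In all three cases of (H5), therefore, the vectors $\zeta_N^0(x)$ lie in one compact set. By Lemma \ref{l:compact} and the compactness of $\Theta$, there is a compact set $\mathcal K$ that contains $x_T-D(x)$ for all these solutions.

\smallskip\noindent\textbf{Step (2):} \emph{Construction of the control.}
Take $\sigma$ and $\mathcal O$ from Lemma \ref{l:select}, and extend the values of $\sigma$ by zero to $J$. Put
\[
r=Md_N+\tilde M\big(e_N+M_f+\sup\|B\sigma\|_{L^1}\big),
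\]
and choose a null motion $n$ by (H0)(ii). Compose $\vartheta,\ff,g,h$ with the translation $y\mapsto y+n$. The new system satisfies (H1)--(H4), with $\Psi(\cdot+\|n\|_1)$ in place of $\Psi$. By Theorem \ref{t:exist} it has a mild solution $y$ with the control
\[
\mathfrak u(y)=\sigma\big(\vartheta(y+n),\,x_T-D(y+n)\big).
\]
Put $x=y+n$ and $\theta=\vartheta(x)$. Let $v$ be a control that produces $n$ for this $\theta$, extended by zero. Since $n=0$ on $[0,s_N]$, the function $x$ is a mild solution of the original system with control $\mathfrak u(y)+v$.

\smallskip\noindent\textbf{Step (3):} \emph{The final error.}
By Step (1), $e=x_T-D(x)$ lies in $\mathcal K$. The formula for $y$ on the last leg gives $\sup_I\|y(t)\|\le r$, so $\theta\in\mathcal O$. Also $L_\theta v=n(T)=0$. Hence \eqref{terminal} gives
\[
\|x(T)-x_T\|=\|L_\theta\sigma(\theta,e)-e\|<\eps.
\]

For necessity, let $\Theta=\{\theta\}$ and suppose that a functional $x^*\ne0$ annihilates the range of $L_\theta$. By \eqref{terminal}, $x^*$ is bounded on the reachable set. That set is therefore not dense.
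\end{proof}

\begin{rem}\label{r:compare}
The setting of \cite{ASMD} corresponds to a single point $\Theta$. There $\Sn(t,s)$ is compact and norm continuous in $(t,s)$, which gives (H1). The hypotheses on $f$ and on the impulses give (H2) and (H3). The condition $K[1+(\tilde MM_B)^2T/\lambda]<1$, where $M_B\ge\|B\|$, is used there as $\lambda\downarrow0$. It thus requires $g=h=0$, and then (H4) and (H5) hold with $\Psi=0$.

The resolvent condition of \cite{ASMD} is equivalent to approximate controllability of the linear system on $[0,T]$, by \cite[Lemma 3.2]{ASMD}. Theorem \ref{t:banach} shows that the correct condition is the one on the last leg. Example \ref{e:wave} shows that the two differ.
\end{rem}

We turn to Kirchhoff operators, for which the stiffness at large amplitude is infinite.

\begin{thm}\label{t:kirchhoff}
Assume \textup{(K0)--(K4)}, with legs of arbitrary positive lengths. For all $z_0,\dots,z_N\in\Hs$ and $\eps>0$, there are $u\in L^2(J;\Uc)$ and a finite energy solution $x$ of \eqref{sys}, \eqref{kop} such that
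\[
\|(x(t_{i+1}),x'(t_{i+1}^-))-z_i\|_{\Hs}<\eps,\qquad i=0,\dots,N.
\]
\end{thm}

\begin{proof}
We may assume $\eps<1$. We look for $x=y+\beta w$, where $y$ stays in a fixed ball of $E$. The scalar function $\beta$ will force the stiffness to equal $\gamma^{-2}$, except in thin layers at the ends of each leg. Throughout, $[a,b]=[s_i,t_{i+1}]$ denotes any leg.

\smallskip\noindent\textbf{Step (1):} \emph{Choice of constants.}
Let $R_0$ bound the norm on $\mathcal D\cup\{z_0,\dots,z_N\}$. Choose $R\ge5R_0+6$ that also bounds the impulses in $E$. By (K3)(ii) there is $\Gamma$ such that
\[
\|\ff_1(x)+\ff_2(y)\|_{L^2}\le\Gamma\qquad\text{for }x,y\in\PC_E\text{ with }\sup_J\|y(t)\|_E\le R.
\]
Put
\[
m_0=\min_Jm(t,0),\qquad H=\max_{J\times[0,R^2]}\frac{\partial_rm}{m},\qquad C_*=(1+m_0^{-1/2})\exp(4HR^2).
\]
Choose $\delta\in(0,1]$ such that $6\delta$ is less than the length of each leg and
\[
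\delta^{-2}\ge\max_Jm(t,16R^2),\qquad \Gamma(7\delta)^{1/2}\le\frac{\eps}{10C_*}.
\]
Next choose $\delta_0<\delta$ such that $T\delta_0\le\delta^2$ and Lemma \ref{l:steer} applies on each leg, with target $z_i$ and precision $\eps/4$. This fixes $\gamma$, $u_\zeta$ and $Y_\zeta$ on each leg. Since $\int_a^b\gamma\le6\delta^2+T\delta_0\le7\delta^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
\int_a^b\gamma^{1/2}\|\psi\|\le\frac{\delta^{1/2}\eps}{10C_*}\qquad\text{whenever }\|\psi\|_{L^2}\le\Gamma.
\end{equation}

Define $\mu(t)>0$ by $m(t,\mu(t)^2)=\gamma(t)^{-2}$. By (K2) and the choice of $\delta$, the function $\mu$ is well defined and of class $C^2$, and $\mu\ge4R$. Finally, put
\[
R'=\sup\|Y_\zeta'(t)\|+\delta_0^{-1/2}+1,
\]
where the supremum runs over all legs, times and $\zeta\in\mathcal D$.

Let $\mathcal Y$ be the set of $y\in\prod_iC([s_i,t_{i+1}];\X)$ that are $R'$-Lipschitz on each leg and satisfy $\|y(t)\|_E\le R$. It is convex, and it is compact because closed balls of $E$ are compact in $\X$. We extend each $y\in\mathcal Y$ by $\rho_i(t,y(t_i))$ on $(t_i,s_i]$. This extension is continuous from $\mathcal Y$ to $\PC$ and preserves the bound $\|y(t)\|_E\le R$.

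\smallskip\noindent\textbf{Step (2):} \emph{Prescribing the stiffness.}
Let $\kappa>0$ be small. On each leg choose a smooth function $\chi$ that vanishes near $a$ and $b$, equals $1$ on $[a+\kappa,b-\kappa]$, and is monotone on the two remaining layers. Below, $C$ denotes constants independent of $\kappa$ and of $y\in\mathcal Y$. The symbol $o(1)$ refers to $\kappa\to0$, uniformly in $y\in\mathcal Y$.

For $y\in\mathcal Y$ define, on the legs,
\[
p=\langle y,w\rangle,\qquad k=(\mu^2-\|y\|^2+p^2)^{1/2}-p,\qquad \beta=\chi k.
\]
Set $\beta=0$ elsewhere, and put
\[
x=y+\beta w,\qquad \alpha(t)=m(t,\|x(t)\|^2).
\]
Since $|p|\le\|y\|\le R\le\mu/4$, we have $\mu/2\le k\le5\mu/4$ and $|k'|\le C$. Moreover,
\begin{equation}\label{norm}
\|x\|^2=\|y\|^2-p^2+(p+\chi k)^2,\qquad \big|(\|x\|^2)'-2(p+\chi k)k\chi'\big|\le C.
\end{equation}
In particular $\|x\|=\mu$ where $\chi=1$. So $\alpha$ is Lipschitz, and
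\begin{equation}\label{alpha}
\alpha=\gamma^{-2}\ \text{ on }[a+\kappa,b-\kappa],\qquad m_0\le\alpha\le C,\qquad \int_a^b|\alpha'|\le C.
\end{equation}

In the final layer we need a bound that does not involve $\delta$, namely
\begin{equation}\label{layer}
\int_{b-\kappa}^b(\alpha'/\alpha)^+\le8HR^2+o(1).
\end{equation}
There $\chi'\le0$, so $2(p+\chi k)k\chi'$ can be positive only where $p+\chi k<0$. At such times $-R\le p\le p+\chi k<0$. Consequently $\|x\|\le R$ and $\chi k<R$. Since $\partial_rm>0$, it follows from \eqref{norm} that
\[
(\alpha'/\alpha)^+\le2HR\,k|\chi'|\,\mathbf 1_{\{\chi k<R\}}+C.
\]
For small $\kappa$ we have $\frac25\mu(b)\le k\le\frac85\mu(b)$ in this layer. As $\chi$ is monotone there,
\[
\int_{b-\kappa}^bk|\chi'|\,\mathbf 1_{\{\chi k<R\}}\le\frac{8\mu(b)}5\cdot\frac{5R}{2\mu(b)}=4R.
\]
This proves \eqref{layer}.

\smallskip\noindent\textbf{Step (3):} \emph{A map of $\mathcal Y$ into itself.}
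Given $y\in\mathcal Y$, put $\psi=\ff_1(x)+\ff_2(y)$ and $\zeta=\zeta_i(x)$. On the $i$th leg, let $\tilde y=\mathcal Ty$ solve
\begin{equation}\label{map}
\tilde y''+\alpha\A\tilde y=Bu_\zeta+\psi,\qquad (\tilde y(a),\tilde y'(a))=\zeta.
\end{equation}
Write $\tilde y=y_0+y_1$, where $y_0$ has data $\zeta$ and source $Bu_\zeta$, and $y_1$ has zero data and source $\psi$.

We claim that
\begin{equation}\label{close}
\sup_{[a,b]}\|(y_0-Y_\zeta,\,y_0'-Y_\zeta')\|_{\Hs}=o(1).
\end{equation}
By \eqref{energy} and \eqref{alpha}, the solution operators for the coefficients $\alpha$ and $\gamma^{-2}$ have norm at most $C$. The pairs $(\zeta,Bu_\zeta)$ form a compact subset of $\Hs\times L^1(a,b;\X)$. Hence $(1-\Pi_j)y_0$ and $(1-\Pi_j)Y_\zeta$ tend to zero in this norm as $j\to\infty$, uniformly in $y$ and $\kappa$. For fixed $j$, the function $\Pi_j(y_0-Y_\zeta)$ solves the equation with coefficient $\alpha$, zero data and source
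\[
(\gamma^{-2}-\alpha)\A\Pi_jY_\zeta.
\]
This source is bounded and is supported in the two layers, so its $L^1$ norm is $o(1)$. Now \eqref{energy} gives \eqref{close}.

Next we estimate $y_1$. On $[a,a+\kappa]$, \eqref{energy} gives $\|(y_1,y_1')\|_{\Hs}\le C\kappa^{1/2}$. On $[a+\kappa,b-\kappa]$, the function $y_1$ solves \eqref{slow}. By Lemma \ref{l:adiabatic} and \eqref{small}, the associated vector $V$ satisfies
\[
\|V(t)\|\le\frac{\delta^{1/2}\eps}{2C_*}+o(1).
\]
On this interval, therefore,
\[
\|y_1\|_E\le\eps/2+o(1),\qquad \|y_1'\|\le\delta_0^{-1/2}+o(1).
\]
At time $b-\kappa$ we have $\mathcal E=\gamma^{-1/2}\|V\|\le\eps/(2C_*)+o(1)$, because $\gamma(b-\kappa)\to\delta$. Then \eqref{energy} and \eqref{layer} give, on $[b-\kappa,b]$,
\[
\|(y_1,y_1')\|_{\Hs}\le(1+m_0^{-1/2})\exp(4HR^2+o(1))\Big(\frac{\eps}{2C_*}+o(1)\Big)=\frac\eps2+o(1).
\]

Combine these bounds with \eqref{close} and Lemma \ref{l:steer}. We can then fix $\kappa$ so small that, for every $y\in\mathcal Y$,
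\begin{equation}\label{goal}
\|\tilde y(t)\|_E\le R,\qquad \|\tilde y'(t)\|\le R',\qquad \|(\tilde y(b),\tilde y'(b))-z_i\|_{\Hs}<\eps.
\end{equation}
In particular, $\mathcal T\mathcal Y\subset\mathcal Y$.

\smallskip\noindent\textbf{Step (4):} \emph{$\mathcal T$ is continuous.}
Let $y^j\to y$ in $\mathcal Y$. The corresponding functions $x^j$ are $E$-bounded and converge to $x$ in $\PC$. So the coefficients $\alpha$ converge uniformly, and the data $\zeta$ and controls $u_\zeta$ converge. The sources $\psi$ converge weakly by (K3)(i). Take the inner product of \eqref{map} with an eigenvector, integrate twice, and pass to the limit. This shows that every limit point of $(\mathcal Ty^j)$ in the compact set $\mathcal Y$ has the same Fourier coefficients as $\mathcal Ty$. Hence $\mathcal Ty^j\to\mathcal Ty$.

By Schauder's theorem, $\mathcal T$ has a fixed point $y$.

\smallskip\noindent\textbf{Step (5):} \emph{Recovery of the control.}
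For this $y$, equation \eqref{map} gives, on each leg,
\begin{align*}
\tfrac12(\|y\|^2)''&=\|y'\|^2-\alpha\|y\|_E^2+\langle y,Bu_\zeta+\psi\rangle,\\
p''&=-\alpha\langle y,\A w\rangle+\langle w,Bu_\zeta+\psi\rangle.
\end{align*}
To justify the first identity, apply $\Pi_j$ and let $j\to\infty$. Both right sides lie in $L^2(a,b)$. The expression under the square root in $k$ is at least $15R^2$, so $\beta\in H^2(a,b)$. Therefore $x=y+\beta w$ belongs to $C([a,b];E)\cap C^1([a,b];\X)$, and
\[
x''+m(t,\|x\|^2)\A x=\ff(x)+Bu_\zeta+\beta''w+\alpha\beta\A w-[\ff_2(x)-\ff_2(y)].
\]
By (K1) and (K3)(iii), the right side equals $\ff(x)+Bu$ for some $u\in L^2(J;\Uc)$.

The function $\beta$ vanishes near the ends of each leg and on the impulse intervals. Hence $x$ has the data $\zeta_i(x)$, satisfies the impulse conditions, and has the same final states as $y$. The last inequality in \eqref{goal} completes the proof.
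\end{proof}

\begin{rem}
Condition (K0) cannot be omitted. Suppose that $B^*v=0$ for an eigenvector $v$, and take $f=0$ and $\zeta_N=0$. On the last leg, $\langle x,v\rangle$ solves a homogeneous linear differential equation with zero data. It therefore vanishes for every control.
\end{rem}

\section{Application}\label{s:app}

The first example is a version of the wave equation of \cite{ASMD} in any dimension, with a localized control and with coefficients that depend on the amplitude.

\begin{Ex}\label{e:wave}
Let $\omega$ be a nonempty open subset of the flat torus $\mathbb T^d$, and put $\ell_\omega=\max_\xi\dist(\xi,\omega)$. In $\X=\Uc=L^2(\mathbb T^d)$, consider \eqref{sys} with the equation
\[
\partial_t^2y=\Delta y+\mathbf b(t,\|y(t)\|)\cdot\nabla y+c(t,\xi,\|y(t)\|)\,y+\mathbf 1_\omega u+\ff(y)(t).
\]
Let $\mathbf b(t,r)$ and $c(t,\xi,r)$ be bounded, measurable, and continuous in $r$. Suppose that for $t\in I$ they converge pointwise, as $r\to\infty$, to functions $\mathbf b_\infty(t)$ and $c_\infty(t,\xi)$ that are real analytic near $\bar I$ and $\bar I\times\mathbb T^d$.

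\emph{If \textup{(H2)--(H5)} hold and $T-s_N>2\ell_\omega$, then the system is approximately controllable.}
\end{Ex}

\begin{proof}
Let $\Theta$ be a large closed ball of $L^\infty(J;\mathbb R^d)\times L^\infty(J\times\mathbb T^d)$ with the weak-$*$ topology. Let $\vartheta(y)$ be the pair of coefficients evaluated along $y$. This map is continuous by dominated convergence.

For $\theta=(\mathbf b,0)$, the Fourier coefficients solve $\hat y''=(-|j|^2+\mathrm i\,j\cdot\mathbf b(t))\hat y$, $j\in\mathbb Z^d$. The quantity $(1+|j|^2)|\hat y|^2+|\hat y'|^2$ has a logarithmic derivative that is bounded uniformly in $j$ and $\mathbf b$. This gives \eqref{bounds} and a uniform bound for $\Sn_\theta:L^2\to H^1$, and hence (H1). Each scalar solution is continuous in $(\mathbf b,t,s)$, by the Arzel\`a--Ascoli theorem and uniqueness. The required strong continuity follows.

For $\theta=(\mathbf b,c)$, solutions are given by the Volterra equation
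\[
y(t)=\Cs_{(\mathbf b,0)}(t,s)v_0+\Sn_{(\mathbf b,0)}(t,s)v_1+\int_s^t\Sn_{(\mathbf b,0)}(t,\tau)c(\tau)y(\tau)\,d\tau.
\]
Gronwall's inequality and the proof of Lemma \ref{l:compact} give \eqref{bounds} and (H1). Let $(\theta_k,s_k)\to(\theta,s)$, and extend the solutions $y_k$ by $v_0$ for $t<s_k$. They are relatively compact in $C(J;\X)$. If a subsequence converges to $y$, then $c_ky_k\rightharpoonup cy$ in $L^2$. So $y$ solves the limit equation mode by mode, and uniqueness gives strong continuity.

Let $\Theta_0$ consist of the pairs in $\Theta$ that equal $(\mathbf b_\infty,c_\infty)$ on $I$. Take $0\ne w\in C_c^\infty(\omega)$. The functions
\[
n_k(t)=k(t-s_N)^2(T-t)^2w,\qquad t\in I,
\]
extended by zero, are null motions, since $n_k''-A_\theta n_k$ is bounded and is supported in $\omega$. If the $y_k$ are uniformly bounded on $I$, then $\|y_k(t)+n_k(t)\|\to\infty$ for $s_N<t<T$. Every limit point of $\vartheta(y_k+n_k)$ thus lies in $\Theta_0$. This proves (H0)(ii).

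For (H0)(i) we use the Holmgren--John theorem (\cite{Jo}, \cite[Section 8.6]{Ho}) in the following form. Consider a wave equation on $(s_N,T)\times\mathbb T^d$ with principal part $\partial_t^2-\Delta$ and analytic lower order terms. A distribution solution that vanishes on $(s_N,T)\times\omega$ vanishes wherever $\dist(\xi,\omega)<\min\{t-s_N,T-t\}$.

Let $\theta\in\Theta_0$, let $x^*$ be orthogonal to the range of $L_\theta$, and put $z(s)=\Sn_\theta(T,s)^*x^*$. Then $z=0$ on $I\times\omega$, and
\[
\int_I\langle z,Y''-A_\theta Y\rangle\,dt=\langle x^*,Y(T)\rangle
\]
for every smooth $Y$ that vanishes near $t=s_N$. In particular $z$ solves the adjoint equation. So $z$ vanishes on all of $\mathbb T^d$ for times near $(s_N+T)/2$. Take for $Y$ a smooth solution of $Y''=A_\theta Y$, multiplied by a cutoff that passes from $0$ to $1$ during those times. We obtain $\langle x^*,Y(T)\rangle=0$ for arbitrary smooth $Y(T)$, so $x^*=0$. Theorem \ref{t:banach} applies.
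\end{proof}

Now take $\mathbf b=0$ and $c=0$, with $T>2\ell_\omega$ and $T-s_N<\ell_\omega$. The argument above shows that the linear system is approximately controllable on $[0,T]$. It is not so on the last leg, by finite speed of propagation. This is the distinction made in Remark \ref{r:compare}.

\begin{Ex}\label{e:kirchhoff}
Let $G\subset\mathbb R^d$ be a smooth bounded connected domain and $\omega\subset G$ any nonempty open set. Let $\chi_\omega\in C_c^\infty(\omega)$ equal $1$ on a ball $\omega_0$. Consider \eqref{sys} with the Kirchhoff equation
\[
\left\{\begin{aligned}
&\partial_t^2y=m\Big(t,\int_G|\nabla y|^2d\xi\Big)\Delta y+\mathbf b(t,\xi)\cdot\nabla y+F(t,y(t,\xi),y(t-q,\xi))+\chi_\omega u,\\
&y=0\quad\text{on }\partial G.
\end{aligned}\right.
\]
Take $\X=\Uc=H_0^1(G)$ with the norm $\|\nabla\cdot\|_{L^2}$, and $E=H^2(G)\cap H_0^1(G)$. Suppose that
\begin{itemize}
\item $m$ satisfies (K2), for instance $m(t,r)=1+r$;
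\item $\mathbf b\in C(J;C^1(\bar G;\mathbb R^d))$ vanishes on $\partial G$;
\item either $F=0$, or $d\le3$ and $F\in C^1(J\times\mathbb R^2)$ with $F(t,0,0)=0$;
\item $\phi$ is bounded in $E$, $\eta\in\X$, and (K4) holds.
\end{itemize}

\emph{Then position and velocity are approximately controllable in $(H^2\cap H_0^1)\times H_0^1$, whatever the lengths of the legs.}
\end{Ex}

\begin{proof}
Let $\A$ be the Dirichlet operator $-\Delta$ on $\X$ divided by its first eigenvalue, and absorb that constant into $m$. Let $B$ be multiplication by $\chi_\omega$. Any normalized $w\in C_c^\infty(\omega_0)$ satisfies (K1).

If $-\Delta v=\lambda v$ and $B^*v=0$, then
\[
0=\int_G\nabla v\cdot\nabla(\chi_\omega u)=\lambda\int_Gv\chi_\omega u\qquad\text{for all }u\in H_0^1(G).
\]
Thus $v=0$ on $\omega_0$, and $v=0$ on $G$ by analyticity. This is (K0).

Take $\ff_1=0$, and let $\ff_2$ consist of the terms with $\mathbf b$ and $F$. The operator $\mathbf b\cdot\nabla$ is bounded from $E$ to $\X$, and $E\subset L^\infty(G)$ when $d\le3$. By the chain rule, $\ff_2$ maps $E$-bounded sets to bounded subsets of $L^\infty(J_1;\X)$. Along an $E$-bounded sequence that converges in $\PC$, the values of $\ff_2$ converge in $L^2(J_1\times G)$. Being bounded in $L^2(J_1;\X)$, they converge weakly there. Finally, $\ff_2(x+\beta w)-\ff_2(x)$ vanishes outside $\omega_0$, so it is its own image under $B$. Hence (K3) holds, and Theorem \ref{t:kirchhoff} applies.
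\end{proof}

No growth or sign condition is placed on $F$. Condition (K4) is automatic for the ordinary Cauchy problem, where $N=0$ and $g=h=0$. It also holds for impulses such as
\[
\rho_i(t,v)(\xi)=\int_Gk_i(t,\xi,\xi')\cos^2v(\xi')\,d\xi'
\]
and for nonlocal terms $g,h$ of the form $\int_0^T\!\int_Gk(s,\xi,\xi')\arctan y(s,\xi')\,d\xi'\,ds$. Here the kernels are smooth up to the boundary and vanish for $\xi\in\partial G$, so these maps have bounded range in $H^3\cap H_0^1$.

When $g=h=0$, the solution for a given control is unique. Indeed, the difference $z$ of two solutions satisfies $z''-\alpha\Delta z=\psi$, where $\alpha$ is positive and Lipschitz and $\|\psi(t)\|_{L^2}\le C\sup_{s\le t}\|\nabla z(s)\|_{L^2}$. The energy inequality in $H_0^1\times L^2$ and Gronwall's inequality give $z=0$ on each leg in turn.

The unboundedness of $m$ is needed for short legs. Suppose that $m\le m_\infty$, $F=0$, $\mathbf b=0$ and $\zeta_N=0$. By finite speed of propagation, $y(T,\xi)=0$ wherever $\dist(\xi,\omega)>m_\infty^{1/2}(T-s_N)$.

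\end{document}
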